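\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bE}{\mbox{\boldmath $E$}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calX}{{\cal X}}

\begin{document}
\title{On a Direct Proof of Merhav's Optimality Conditions\\
for Exponential Moments of a Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Merhav states that a strategy minimizes an exponential moment of a cost function if it minimizes the expected cost under the exponentially tilted distribution that it induces. We show that the theorem follows, in full generality, by integrating the inequality $e^t\ge 1+t$ once. The proof needs no relative entropy, no Jensen inequality and no variational formula. We also make explicit a finiteness convention on which the theorem depends, and we use the same inequality to discuss uniqueness, necessity and negative exponential moments.

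\vspace{0.2cm}
\noindent
{\bf Index Terms:} cost function, exponential moment, tilted distribution, optimality conditions.
\end{abstract}

\section{Introduction}

When a strategy $s$ incurs a random cost $\ell(X,s)$, and large costs are particularly harmful, a natural figure of merit is the exponential moment $\bE\exp\{\alpha\ell(X,s)\}$, $\alpha>0$. This criterion arises in (i) source coding and buffer overflow \cite{Campbell65},\cite{Jelinek68}, (ii) guessing \cite{Arikan96}, (iii) portfolio selection with exponential utility \cite{FS02}, and (iv) learning and statistical inference \cite{LBSS21},\cite{MS26}. Merhav \cite[Theorem 1]{Merhav11a} gave a general way of reducing it to the ordinary expected cost: tilt the distribution of $X$ by the cost of a candidate strategy, and check that the candidate has the least expected cost under the tilted distribution. (The journal version is \cite{Merhav11b}; our comparisons refer to \cite{Merhav11a}.)

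The proof in \cite{Merhav11a} is already short. It inserts a log--likelihood ratio into the exponent, applies Jensen's inequality, invokes the optimality of the candidate, and evaluates a relative entropy so as to cancel it. A second argument there treats the candidate and the tilted distribution as a saddle point of the variational formula for the exponential moment. One could also derive the theorem from the Gibbs--Bogoliubov inequality of statistical mechanics \cite{PB96}. That inequality must itself be proved, which is usually done by Jensen's inequality or by the non--negativity of the relative entropy (see \cite[Section 3.6]{Dymetman26} for a recent account).

All these routes lead to a bound on the {\it logarithm} of the exponential moment, which is more than the theorem requires. It is enough to find the sign of the {\it difference} between two exponential moments, and for this, the two integrands can be compared pointwise, by
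\begin{equation}
\label{tangent}
e^u-e^v\ge e^v(u-v),\qquad u,v\in\mathbb{R}.
\end{equation}
This is $e^t\ge 1+t$, at $t=u-v$, multiplied by $e^v$. The factor $e^v$ on the right is exactly the tilt, and so, the expectation of (\ref{tangent}) is the entire proof.

The tangent--line device is classical, and we claim no novelty for it. It is the standard way of showing that first--order conditions suffice in expected utility maximization (for that theory, see \cite[Chapter 3]{FS02}), and it is the scalar case of Klein's inequality \cite[Section 2.5]{Ruelle69}. Our contribution is the observation that Merhav's theorem needs nothing else. We are not aware of an earlier presentation of the theorem along these lines.

The proof is given in Section 2, where it is followed by a few remarks that it does not depend on. In Section 3, we revisit two examples from \cite{Merhav11a}.

\section{The Optimality Conditions}

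Let $P$ be the distribution of a random variable $X$ over an arbitrary measurable space $\calX$, and let $\calS$ be an arbitrary set of strategies. For each $s\in\calS$, the cost $\ell(\cdot,s)$ is a measurable function with values in $(-\infty,+\infty]$. Expectations under $P$ and $Q$ are written $\bE_P$ and $\bE_Q$. Fix $\alpha>0$ and define
\begin{equation}
Z(s)=\bE_P\exp\{\alpha\ell(X,s)\}.
\end{equation}
As usual, when we say that a strategy minimizes an expected cost, the minimum is understood to be finite. We return to this convention after the proof.

\begin{theorem}[Merhav \cite{Merhav11a}]
Let $s^*\in\calS$ have $Z(s^*)<\infty$, and suppose that $s^*$ and a probability distribution $Q$ are related as follows:
\begin{enumerate}
\item Among all $s\in\calS$, the expected cost $\bE_Q\{\ell(X,s)\}$ is least at $s=s^*$.
\item The density of $Q$ with respect to $P$ is $e^{\alpha\ell(x,s^*)}/Z(s^*)$.
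\end{enumerate}
Then $Z(s)\ge Z(s^*)$ for every $s\in\calS$.
\end{theorem}

\noindent
{\it Proof.}
We may assume that $Z(s)<\infty$. Then $L=\ell(X,s)$ and $L^*=\ell(X,s^*)$ are almost surely finite, and
\begin{eqnarray}
\label{chain}
Z(s)-Z(s^*)&=&\bE_P\{e^{\alpha L}-e^{\alpha L^*}\}\nonumber\\
&\ge&\alpha\,\bE_P\{e^{\alpha L^*}(L-L^*)\}\nonumber\\
&=&\alpha Z(s^*)\,\bE_Q\{L-L^*\}\nonumber\\
&\ge&0,
\end{eqnarray}
where the second line is (\ref{tangent}), the third is condition 2, and the fourth is condition 1. The expectation in the second line exists because (\ref{tangent}) bounds its integrand from above by an integrable variable. $\Box$

\vspace{0.2cm}

Observe that condition 1 was used only through its consequence
\begin{equation}
\label{weak}
\bE_Q\{\ell(X,s)-\ell(X,s^*)\}\ge 0\quad\mbox{for all $s$ with } Z(s)<\infty.
\end{equation}
The theorem therefore holds with (\ref{weak}) in place of condition 1, even if $\bE_Q\{L^*\}$ is infinite.\footnote{The cost $-\infty$ may be admitted too. On the $Q$--null event $\{L^*=-\infty\}$, read the integrand in the second line of (\ref{chain}) as zero. Off this event, condition 1 forces $L>-\infty$ almost surely.}

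Condition 1 itself does need the convention that the minimum is finite. This is tacit in \cite{Merhav11a}, where the proof involves the difference $\alpha\bE_Q\{L^*\}-D(Q\|P)$, which would otherwise be $\infty-\infty$. (The minimum cannot be $-\infty$, since $te^{\alpha t}$ is bounded below.) To see that a tie at $+\infty$ must be excluded, take
\begin{equation}
\calX=\{1,2,\ldots\},\quad P(x)\propto e^{-x}/x^2,\quad \calS=\{0,1\},\quad \ell(x,s)=x+s,\quad\alpha=1.
\end{equation}
For $s^*=1$, we get $Q(x)\propto 1/x^2$, under which both strategies have infinite expected cost. Yet $Z(0)=Z(1)/e<Z(1)<\infty$.

The chain (\ref{chain}) also settles uniqueness. If $Z(s)=Z(s^*)$, then its second line holds with equality. Since (\ref{tangent}) is strict for $u\ne v$, it follows that $L=L^*$ almost surely. Thus, under the conditions of Theorem 1, all optimum strategies incur the same random cost.

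\vspace{0.2cm}

\noindent
{\it Necessity in Convex Problems.}
Suppose that $\calS$ is convex and that $\ell(x,s)$ is convex in $s$. In \cite{Merhav11a}, necessity is discussed in this case by means of a minimax theorem. The necessity of (\ref{weak}) can be seen directly. Let $s^*$ minimize $Z$, let $Z(s)<\infty$, and define $Q$ by condition 2. For $0<t\le 1$, optimality and convexity give
\begin{equation}
0\le\frac{Z((1-t)s^*+ts)-Z(s^*)}{t}\le
\bE_P\left\{e^{\alpha L^*}\cdot\frac{e^{\alpha t(L-L^*)}-1}{t}\right\}.
\end{equation}
The integrand on the right is integrable at $t=1$, and it decreases to $\alpha e^{\alpha L^*}(L-L^*)$ as $t\downarrow 0$. Monotone convergence then yields (\ref{weak}).

\vspace{0.2cm}

\noindent
{\it Negative Exponential Moments.}
Let the cost be finite and non--negative, and consider the maximization of $Z_-(s)=\bE_P\exp\{-\alpha\ell(X,s)\}$. Given $s_0\in\calS$, let $Q_0$ have density $e^{-\alpha\ell(x,s_0)}/Z_-(s_0)$ with respect to $P$. Then $\bE_{Q_0}\{\ell(X,s_0)\}$ is finite, and integrating (\ref{tangent}) gives
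\begin{equation}
Z_-(s)-Z_-(s_0)\ge\alpha Z_-(s_0)\,\bE_{Q_0}\{\ell(X,s_0)-\ell(X,s)\}.
\end{equation}
Hence any strategy that improves on $s_0$ in expected cost under $Q_0$ also has a larger value of $Z_-$. This recovers two observations of \cite{Merhav11a}. First, the analogues of conditions 1 and 2 are necessary for this problem. Secondly, alternating between tilting and minimizing the expected cost never decreases $Z_-$.

\section{Two Examples}

The first three lines of (\ref{chain}) bound from below the price of deviating from $s^*$. We illustrate this with the first two examples of \cite{Merhav11a}.

\subsection{Example 1: Lossless Data Compression}

Let $\calX$ be finite, with $P(x)>0$ for all $x$. A strategy is a probability distribution $s$ on $\calX$, and $\ell(x,s)=-\ln s(x)$. Put
\begin{equation}
C=\sum_{x\in\calX}P(x)^{1/(1+\alpha)},\qquad s^*(x)=\frac{P(x)^{1/(1+\alpha)}}{C}.
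\end{equation}
Since $P(x)s^*(x)^{-\alpha}=C^{1+\alpha}s^*(x)$, we have $Z(s^*)=C^{1+\alpha}$ and $Q=s^*$. Therefore,
\begin{equation}
Z(s)\ge C^{1+\alpha}\left[1+\alpha\sum_{x\in\calX}s^*(x)\ln\frac{s^*(x)}{s(x)}\right].
\end{equation}
The sum is positive unless $s=s^*$, and so, Campbell's solution $s^*$ \cite{Campbell65} is the unique optimum.

\subsection{Example 2: Bayesian Estimation}

Let $X=(U,Y)$ and $U=\phi(Y)+N$, where $N$ is a standard Gaussian variable, independent of $Y$. A strategy is an estimator $s(Y)$ of $U$, the cost is $(U-s(Y))^2$, and $0<\alpha<1/2$. For $s^*=\phi$, we have $Z(s^*)=(1-2\alpha)^{-1/2}$. The tilt changes the variance of $N$ to $1/(1-2\alpha)$, while preserving its zero mean, its independence of $Y$, and the distribution of $Y$. Thus, $\bE_Q\{L-L^*\}=\bE_P\{(s(Y)-\phi(Y))^2\}$, and
\begin{equation}
Z(s)\ge\frac{1+\alpha\bE_P\{(s(Y)-\phi(Y))^2\}}{\sqrt{1-2\alpha}}.
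\end{equation}
The conditional mean is therefore optimum for every $\alpha\in(0,1/2)$, and any other optimum estimator agrees with it almost surely.

\end{document}
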